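# Private Stochastic Non-convex Optimization at the Convex Rates, with No Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the excess population risk of $(\epsilon,\delta)$-differentially private (DP) optimization for one-point $\theta$-weakly quasi-convex objectives. For smooth losses whose empirical risks have this property and are $\mu$-Polyak-Łojasiewicz (PL), Zhang, Ma, Lou and Xiong obtained a bound with a statistical term of order $1/\sqrt n$. We prove the bound
$$O\Big(\frac{L^2}{\theta^2\mu}\Big(\frac1n+\frac{d\log(1/\delta)}{n^2\epsilon^2}\Big)\Big)$$
for $\epsilon\le1$ and $\delta\le1/n$, with an absolute constant. This is the rate of private strongly convex optimization, with no smoothness parameter and no additional logarithm. The losses need only have gradients bounded by $L$. Quadratic growth replaces the PL condition, and it suffices that the structural conditions hold for the population risk. Without growth we obtain the rate of private convex optimization, again with no logarithmic loss. The algorithm nests three extragradient loops, each of which suppresses the bias that sample reuse creates in the loop below it.

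## 1 Introduction

Given a sample $S=(z_1,\dots,z_n)$ from an unknown distribution $P$, a learner wants to minimize the population risk $F(w)=\mathbb E_{z\sim P}f(w,z)$ over a closed convex set $W\subseteq\mathbb R^d$. It can evaluate only sample averages, such as the empirical risk $F_S(w)=\frac1n\sum_if(w,z_i)$. When the records are sensitive, its output must also be differentially private [Dwork et al., 2006].

**Definition 1.1. (Utility)** The excess population risk of an output $\hat w$ is $\mathbb EF(\hat w)-\inf_WF$, where the expectation covers the sample and the algorithm.

Write
$$r(n)=\frac1n+\frac{d\log(1/\delta)}{n^2\epsilon^2}.$$
For convex $L$-Lipschitz losses on a domain of diameter $D$, the benchmark is $LD\sqrt{r(n)}$. For $\mu$-strongly convex losses it is $L^2r(n)/\mu$ [Bassily et al., 2019; Feldman et al., 2020]. In the usual range of parameters these rates are minimax optimal [Bassily et al., 2014; Steinke and Ullman, 2016; Bassily et al., 2019]. We ask whether well-conditioned nonconvex problems admit the same rates.

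### 1.1 Related Works and Gaps

**Existing empirical risk bounds.** Let $\kappa=\beta/\mu$, where $\beta$ is the smoothness parameter.

- E-1) Under the PL condition, Lowy et al. [2023] and Menart et al. [2024] obtain $\tilde O(\kappa L^2d\log(1/\delta)/(\mu n^2\epsilon^2))$.
- E-2) With weak quasi-convexity in addition, Zhang et al. [2021] replace $\kappa$ by $\theta^{-2}$.
- E-3) Under weak quasi-convexity alone, also called quasar-convexity, Lowy et al. [2024] obtain $O(LD\sqrt{d\log(1/\delta)}/(\theta n\epsilon))$.

**Existing population risk bounds.**

- P-1) Theorem 3.4 of Zhang et al. [2021], which is the result we improve, states
$$O\Big(\max\Big\{\frac{dL^2\log(1/\delta)}{\theta^2\mu n^2\epsilon^2},\ \sqrt{\frac1{\theta\mu n}}\Big\}\Big)$$
for bounded smooth losses whose empirical risks are PL and weakly quasi-convex.
- P-2) For smooth losses under a proximal PL condition, Lowy et al. [2023] obtain $\tilde O\big(\frac{L^2}\mu\big(\frac\kappa n+\frac{\kappa^2d\log(1/\delta)}{n^2\epsilon^2}\big)\big)$.

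**Adaptive data analysis.** Privacy itself implies generalization, with an error of order $\epsilon$ [Dwork et al., 2015; Bassily et al., 2016]. Balancing this error against the gradient noise leaves a term of order $d^{1/4}/\sqrt n$. Recently, Gribelyuk et al. [2026] showed that $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples suffice to answer $k$ adaptive scalar queries to accuracy $\alpha$. They reweight samples along a hierarchy of increasingly private blocks.

**Gaps.** The first gap is the rate: P-1 has a slow statistical term, and P-2 pays powers of $\kappa$. The second is the assumptions: both require smoothness and impose structure on empirical risks. The third is that the tools for avoiding such structure lose logarithmic factors, so they do not determine whether nonconvexity has a price.

### 1.2 Our Contributions

**Overview.** We close the three gaps with one algorithm. Its core guarantee, Theorem 3.3, holds for every loss with bounded gradients. Quasi-convexity and growth enter only in the final step.

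**Algorithm design.** We nest three extragradient loops, called tiers. If a tier is called $K$ times, the squared bias of its gradient estimates enters the final error divided by $K$. The two inner tiers can therefore afford a reweighting estimator with polylogarithmic loss. The outer tier cannot, but it asks very few queries. For it we give each record secret signed weights that are orthogonal across queries, which cancels overfitting to first order. In every tier, a convex penalty absorbs the remaining overfitting by tying the iterate to a second sequence driven by fresh data.

Several ingredients come from earlier work:

- The hierarchy of reweighted blocks appears in Gribelyuk et al. [2026]. We prove a vector-valued, mean-square variant, using a potential related to least-squares density-ratio fitting [Kanamori et al., 2009].
- Nested extragradient steps follow Nemirovski [2004] and Carmon et al. [2019].
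- We use output perturbation [Chaudhuri et al., 2011], the constraint reduction of Cutkosky and Orabona [2018], and doubling stages [Hazan and Kale, 2014].

To our knowledge, the signed weights, the penalty coupling and the resulting removal of all logarithms are new.

**Assumptions.** We assume neither smoothness nor bounded losses. The structural conditions may hold either for $F$ alone or, as in Zhang et al. [2021], almost surely for $F_S$.

**Excess risks.** We obtain $O(L^2r(n)/(\theta^2\mu))$ with quadratic growth and $O(LD\sqrt{r(n)}/\theta)$ without it.

## 2 Preliminaries

Norms of vectors are Euclidean, and $O(\cdot)$ hides only absolute constants. The average over a set $C$ of records is $\hat{\mathbb E}_C$. The symbol $z'$ denotes a draw from $P$ independent of everything else. All maps are assumed measurable.

### 2.1 Stochastic Nonconvex Optimization

For nonsmooth losses, $\nabla f$ may be any fixed selection of generalized gradients. Then $\nabla F$ and $\nabla F_S$ denote its population and sample means.

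**Assumption 2.1. (Bounded gradients)** $\|\nabla f(w,z)\|\le L$ for all $w\in W$ and all $z$.

The next two assumptions concern a function $\tilde F$ and a nonempty closed set $U$ of its minimizers over $W$.

**Assumption 2.2. (Weak quasi-convexity)** $\langle\nabla\tilde F(w),w-u\rangle\ge\theta(\tilde F(w)-\min_W\tilde F)$ for all $w\in W$ and $u\in U$.

**Assumption 2.3. (Quadratic growth)** $\tilde F(w)-\min_W\tilde F\ge\frac\mu2\operatorname{dist}(w,U)^2$ for all $w\in W$.

**Remark 1.** A smooth $\mu$-PL function on $\mathbb R^d$ has quadratic growth, with the same $\mu$, about its set of minimizers [Karimi et al., 2016]. The hypotheses of Zhang et al. [2021] therefore give ours with $\tilde F=F_S$. They state quasi-convexity for "the optimal solution", and if there are several we read it as holding for each.

The case $\tilde F=F$ covers problems outside their setting. For example, take $f(w,z)=w^2/2+z\sin(\omega w)/\omega$ on $[-1,1]$, with $z$ a uniform sign. Then $F$ is strongly convex. For odd $n$ and large $\omega$, however, no $F_S$ is PL or weakly quasi-convex.

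### 2.2 Differential Privacy

**Definition 2.1. (Privacy)** Two datasets are neighbors if they differ in one record. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for all neighbors and all events $E$. It is $\rho_0$-zCDP for record $i$ if, for neighbors differing in that record, the Rényi divergence of every order $p>1$ between the outputs is at most $p\rho_0$.

**Theorem 2.1.** *([Bun and Steinke, 2016]) Adding $\mathcal N(0,s^2I)$ to a statistic of sensitivity $\varsigma$ is $\varsigma^2/(2s^2)$-zCDP. These parameters add under adaptive composition. Moreover, $\rho_0$-zCDP implies $(\rho_0+2\sqrt{\rho_0\ln(1/\delta)},\delta)$-DP.*

Throughout, $n\ge2$, $0<\epsilon\le1$, $0<\delta\le1/n$, and
$$\ell=100\ln(1/\delta),\qquad\rho=\frac{\epsilon^2}{1000\,\ell}.$$

### 2.3 Privacy and Generalization

The following is a form of the standard link between privacy and generalization.

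**Lemma 2.2. (Density ratio)** *Let $S\sim P^n$, and let $\mathcal V$ be an output that is $\rho_0$-zCDP for record $i$, with $\rho_0\le\rho$. Let $\mathbb P$ and $\mathbb Q$ be the laws of $(\mathcal V,z_i)$ and $(\mathcal V,z')$, and let $R=d\mathbb Q/d\mathbb P$. Then*
$$\mathbb E_{\mathbb P}(R-1)^2\le3\rho_0,\qquad\mathbb P(|R-1|>1/2)\le2e^{-\ell}.$$

We measure overfitting with the Huber function: $H(t)=t^2/2$ for $|t|\le1$, and $H(t)=|t|-1/2$ otherwise. It is even, convex and 1-smooth, with $|H'|\le1$ and $(H')^2\le2H$. It also satisfies
$$H(s+t)\le2H(s)+2H(t),\qquad et\le cH(t)+\frac{e^2}{2c}\quad\text{whenever }|e|\le c.\tag{1}$$
The first inequality follows from convexity and $H(2t)\le4H(t)$. The second is Fenchel's inequality.

## 3 DP Stagewise Nested Extragradient

### 3.1 Algorithm Description

**Algorithm 1 (Stagewise method).** Start at any $w\in W$. For $s=\lfloor\log_2n\rfloor,\dots,1$, replace $w$ by $\mathrm{Stage}(w,\theta\mu/16)$, run on $\lfloor n/2^s\rfloor$ unused records. Output the final $w$.

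Let $\Pi$ be the projection onto $W$. A stage works on all of $\mathbb R^d$ with the field
$$g(w,z)=\frac1{2L}\Big(\nabla f(\Pi w,z)+L\,\frac{w-\Pi w}{\|w-\Pi w\|}\Big),\qquad G(w)=\mathbb E\,g(w,z'),$$
where $0/0=0$. Thus $\|g\|\le1$.

**Algorithm 2 ($\mathrm{Stage}(\bar w,\gamma)$ on $n'$ records).**

1. Set $N=\lfloor n'/12\rfloor$. If $N<1000$ or $d>N^2\rho$, return $\bar w$.
2. Set $m_1=\lceil(\ln N)^{1/3}\rceil$, $m_2=\lceil\ln^3N\rceil$ and $m_3=\lfloor N/(m_1m_2)\rfloor$. Put $K_0=1$ and $K_\tau=m_1\cdots m_\tau$, so that $N/2\le K_3\le N$.
3. Set $\lambda_1=\gamma/(2L)$ and $\lambda_{\tau+1}=m_\tau\lambda_\tau/16$.
4. Give each tier $\tau\in\{1,2,3\}$ its own records: $2N$ for an estimator, $N$ for a penalty set $C_\tau$, and $K_\tau$ fresh batches of size $B_\tau=\lfloor N/K_\tau\rfloor$.
5. Compute $\nu=\mathrm{Solve}_1(\bar w)$, draw $w\sim\nu$, and return $\Pi w$.

The routine $\mathrm{Solve}_\tau$ returns a finitely supported distribution. $\mathrm{Solve}_4(\bar w)$ is the point mass at $\bar w$. For $\tau\le3$ we drop the subscript $\tau$ and put
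$$h=\frac4{m\lambda},\qquad a=1+\frac1m,\qquad\alpha=\frac{\lambda N\rho}K.$$

**Algorithm 3 ($\mathrm{Solve}_\tau(\bar w)$).** Set $x_1=v_1=0$. For $i=1,\dots,m$:

1. Compute $\nu_i=\mathrm{Solve}_{\tau+1}(\bar w+x_i)$, and define the query $q_i(z)=\mathbb E_{w\sim\nu_i}g(w,z)$.
2. Obtain an answer $y_i$ to $q_i$ from the tier's estimator.
3. Let $\hat g_i$ be the mean of $q_i$ on the next fresh batch. Set $v_{i+1}=(v_i-h\hat g_i)/a$. Release $\tilde v_{i+1}=v_{i+1}+\xi_i''$, with $\xi''_i\sim\mathcal N\big(0,\frac{2mh^2}{B^2\rho}I\big)$.
4. Compute
$$\hat x_i=\arg\min_x\ \frac a{4h}\|x\|^2+\Big\langle y_i-\frac{x_i}{2h},x\Big\rangle+\frac{100}\alpha\,\hat{\mathbb E}_CH\big(\alpha\langle q_i,x-\tilde v_{i+1}\rangle\big).$$
5. Let $p_i=100\,\hat{\mathbb E}_C\big[H'(\alpha\langle q_i,\hat x_i-\tilde v_{i+1}\rangle)\,q_i\big]$. Release $\tilde p_i=p_i+\xi_i'$, with $\xi'_i\sim\mathcal N\big(0,\frac{2\cdot10^4K}{N^2\rho}I\big)$.
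6. Set $x_{i+1}=(x_i-2h(y_i+\tilde p_i))/a$.

Return $\frac1m\sum_i\nu_i$.

Each estimator keeps its state across the calls to its tier and answers $K$ queries in total. Tier 1 uses Mask. Tiers 2 and 3 use Ladder.

**Mask.** Let $A$ be the lower triangular Cholesky factor of the $K\times K$ matrix $2KI-\mathbf 1\mathbf 1^\top$. Each of $N$ records $z_i$ receives independent secret uniform signs $\sigma_i\in\{\pm1\}^K$ and weights $c_i=\mathbf 1+A\sigma_i$. The released answer to the $k$-th query is
$$y_k=\frac1N\sum_ic_{ik}\,q_k(z_i)+\mathcal N(0,s^2I),\qquad s^2=\frac K{N^2\rho}.$$

**Ladder.** Let $J=\lceil\log_2K\rceil$ and $T=K\lceil N/K\rceil$. Put $n_0=N$ and $n_j=\lfloor N/J\rfloor$ for $j\ge1$, and set
$$\rho_j=4^{-j}\rho,\qquad s_j^2=\frac{8T}{\rho_jn_j^2},\qquad\eta=\frac1{n_1}.$$
Use disjoint blocks $S_0,\dots,S_J$ of sizes $n_0,\dots,n_J$. Maintain real functions $\phi_0,\dots,\phi_J$ of $z$, initially zero. On a query $q$, repeat the following two steps $T/K$ times.

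1. For $0\le j\le J$, release $Y_j=M_j+\mathcal N(0,s_j^2I)$, where $M_j=\hat{\mathbb E}_{S_j}[(1+H'(\phi_j))\,q]$.
2. For $0\le j\le J$, update $\phi_j(z)\leftarrow\phi_j(z)-\eta s_{j+1}^{-2}\langle q(z),D_j\rangle$. Here $D_j=\sum_l(Y_j-Y_l)$, summed over $l\in\{j-1,j+1\}\cap\{0,\dots,J\}$.

The answer is the average of $Y_0$ over these repetitions.

### 3.2 Algorithm Analysis

All proofs are in the Supplement.

#### Privacy Analysis

**Theorem 3.1. (Differential privacy)** *Under Assumption 2.1, Algorithms 1 and 2 are $(\epsilon,\delta)$-DP.*

#### Error of One Stage

Fix a tier and number its queries $k=1,\dots,K$. Put $G_k=\mathbb E_{z'}q_k(z')$. Let $\mathcal F_k$ contain everything generated before query $k$ is answered, together with all records outside the unused fresh batches. Because $A$ is triangular, the signs $\sigma_{ik}$ can be drawn when query $k$ is answered. Let $X_k$ be the vector $\alpha(x_{i+1}-v_{i+1})$ computed in the iteration that asks query $k$.

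**Lemma 3.2. (Estimators)** *In each tier one can write $y_k=G_k+\xi_k+b_k+o_k$ such that:*

1. *(Noise) $\mathbb E[\xi_k\mid\mathcal F_k]=0$ and $\mathbb E\|\xi_k\|^2=O(Kr(N))$.*
2. *(Bias) $\frac1K\sum_k\mathbb E\|b_k\|^2$ is $O(1/N)$ for Mask and $O(\log^3K/N)$ for Ladder.*
3. *(Overfitting) $-\mathbb E\langle o_k,X_k\rangle\le24\,\mathbb EH(\langle q_k(z'),X_k\rangle)+O(\rho/K)$.*

**Remark 2.** The vector $o_k$ need not be small. The penalty in Algorithm 3 cancels the Huber term in part 3, so only the remainder matters. A direct use of Lemma 2.2 would leave a remainder of order $\rho$. Both estimators are built to gain the factor $K$.

**Theorem 3.3. (One stage)** *Under Assumption 2.1, fix $\bar w,u\in W$ and $\gamma>0$. The output $\hat w$ of $\mathrm{Stage}(\bar w,\gamma)$ on $1\le n'\le n$ independent records satisfies*
$$\mathbb E\langle\nabla F(\hat w),\hat w-u\rangle\le\frac\gamma2\|\bar w-u\|^2+O\Big(\frac{L^2r(n')}\gamma\Big).$$

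#### Excess Population Risk

**Theorem 3.4. (Excess population risk)** *Let Assumption 2.1 hold. Take either $\tilde F=F$ or $\tilde F=F_S$. In the second case the conditions below are required for almost every $S\sim P^n$.*

*(a) If $\tilde F$ satisfies Assumptions 2.2 and 2.3, the output of Algorithm 1 satisfies*
$$\mathbb EF(\hat w)-\inf_WF=O\Big(\frac{L^2}{\theta^2\mu}\Big(\frac1n+\frac{d\log(1/\delta)}{n^2\epsilon^2}\Big)\Big).$$

*(b) Suppose $\tilde F$ satisfies Assumption 2.2 and $\operatorname{dist}(w_0,U)\le D$ for a given $w_0\in W$. Then $\mathrm{Stage}(w_0,L\sqrt{r(n)}/D)$, run on all $n$ records, satisfies*
$$\mathbb EF(\hat w)-\inf_WF=O\Big(\frac{LD}\theta\Big(\frac1{\sqrt n}+\frac{\sqrt{d\log(1/\delta)}}{n\epsilon}\Big)\Big).$$

**Remark 3.** For constant $L$ and $\theta$, part (a) squares the statistical term of P-1 and keeps its privacy term. Strongly convex and convex problems satisfy the hypotheses of (a) and (b) respectively, with $\theta=1$. For constant $\theta$, both bounds are therefore optimal up to a constant wherever the convex benchmarks are. When $d\log(1/\delta)\le n\epsilon^2$, they equal the nonprivate rates.

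**Remark 4.** The method evaluates $O(n^2)$ gradients and solves $O(n)$ smooth strongly convex subproblems, which we treat as solved exactly. The absolute constants are large. We do not claim that the dependence on $\theta$ is optimal.

## 4 Conclusion

Weak quasi-convexity of the population risk suffices for the private convex rate. Adding quadratic growth gives the private strongly convex rate. Neither result needs smoothness or loses a logarithm. It remains open whether the same rates can be reached in nearly linear time, and whether they extend to large $\epsilon$.

## Supplement

### A. Proof of Lemma 2.2

The law $\mathbb Q$ is also the law of $(\mathcal V',z_i)$, where $\mathcal V'$ is computed with $z'$ in place of $z_i$. Given $(S,z')$, the Rényi divergences of order $p$ between $\mathcal V$ and $\mathcal V'$ are at most $p\rho_0$ in both directions. By data processing, the same holds between $\mathbb P$ and $\mathbb Q$. Hence, for $p\ge1$,
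$$\mathbb E_{\mathbb P}R^p\le e^{p(p-1)\rho_0},\qquad\mathbb E_{\mathbb P}R^{-p}\le e^{p(p+1)\rho_0}.$$
Taking $p=2$ gives the first claim. For the second, take $p=4\ell$ and use $\rho\ell\le10^{-3}$. Markov's inequality gives $\mathbb P(|\ln R|>0.4)\le2e^{-1.6\ell+0.02\ell}\le2e^{-\ell}$, and $e^{0.4}<3/2$. ∎

### B. Proof of Theorem 3.1

The queries, the points $x_i$ and the functions $\phi_j$ are determined by the releases. The output is a post-processing of the releases. Each record has one role in one stage. Given the earlier releases, it affects only the releases belonging to that role.

**Ladder blocks.** The weights lie in $[0,2]$, so $M_j$ has sensitivity $4/n_j$. The $T$ repetitions are therefore $\rho_j$-zCDP for a record of $S_j$.

**Fresh batches.** A record changes at most $m$ of the vectors $v_{i+1}$, each by at most $2h/B$. This gives $\rho$-zCDP.

**Penalty sets.** The optimality condition in step 4 of Algorithm 3 is
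$$a\hat x_i=x_i-2h(y_i+p_i).\tag{2}$$
The objective is $a/(2h)$-strongly convex, and replacing a record changes its gradient by at most $200/N$ everywhere. So $\hat x_i$ moves by at most $(2h/a)(200/N)$. By (2), $p_i$ moves by at most $200/N$. The $K$ releases are thus $\rho$-zCDP.

In these three cases Theorem 2.1 gives $(\epsilon,\delta)$-DP.

**Mask records.** Here $K=m_1$, so $K^3\le8\ln N\le\ell$. Fix a record $z$ with signs $\sigma$ and weights $c$. By construction,
$$\mathbb Ec=\mathbf 1,\qquad\mathbb Ecc^\top=2KI,\qquad\|A\|_{\rm op}^2\le2K,\qquad\|c\|^2\le6K^2.\tag{3}$$
Condition on all other records and their signs. Let $\mathbb P_0$ be the law of the *deleted run*, in which the summand of $z$ is omitted from every Mask answer. Let $\xi^0_l$ be $y_l$ minus the summands of the other records, and put
$$Z_l=\frac{\langle q_l(z),\xi_l^0\rangle}{Ns^2},\qquad V_l=\frac{\|q_l(z)\|^2}{N^2s^2}\le\frac\rho K.$$
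Under $\mathbb P_0$, given the past, $Z_l\sim\mathcal N(0,V_l)$. Given $\sigma$, the releases that precede answer $k+1$ have density
$$\Lambda_k=\exp\Big(\sum_{l\le k}c_lZ_l-\frac12\sum_{l\le k}c_l^2V_l\Big)$$
with respect to $\mathbb P_0$. Without conditioning on $\sigma$, their density is $\bar\Lambda_k=\mathbb E_\sigma\Lambda_k$. For $k=K$ these are the densities of all the releases.

Define the event
$$\mathcal G_k=\Big\{\Big|\sum_{l\le k}Z_l\Big|\le\sqrt{2\rho\ell},\quad K\sum_{l\le k}Z_l^2\le5\rho\ell\Big\}.$$
The sum $\sum_lZ_l$ is sub-Gaussian with variance proxy $\rho$. The quantity $K\sum_lZ_l^2$ is dominated by $\rho\chi_K^2$, and $\Pr(\chi_K^2>2K+3\ell)\le e^{-\ell}$ [Laurent and Massart, 2000]. Hence $\mathbb P_0(\mathcal G_k^c)\le3e^{-\ell}$.

Using (3), $\cosh t\le e^{t^2/2}$ and Jensen's inequality, we have for $p>0$
$$\mathbb E_\sigma\Lambda_k^p\le\exp\Big(p\sum_{l\le k}Z_l+p^2K\sum_{l\le k}Z_l^2\Big),\qquad\bar\Lambda_k\ge\exp\Big(\sum_{l\le k}Z_l-K\rho\Big).$$
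Since $\rho\ell=\epsilon^2/1000$, it follows that
$$|\ln\bar\Lambda_k|\le\epsilon/10\quad\text{and}\quad\mathbb E_\sigma\Lambda_k^2\le2\qquad\text{on }\mathcal G_k.\tag{4}$$

Also $\mathbb E_0\Lambda_K^2\le e^{6K\rho}$. By Cauchy–Schwarz, the true run gives $\mathcal G_K^c$ probability at most $2e^{-\ell/2}$. Let $\mathbb P_z$ denote the true law when the record equals $z$. For two values $z,\tilde z$ and any event $E$,
$$\mathbb P_z(E)\le e^{\epsilon/10}\mathbb P_0(E)+2e^{-\ell/2},\qquad\mathbb P_0(E)\le e^{\epsilon/10}\mathbb P_{\tilde z}(E)+3e^{-\ell}.$$
Combining these gives $\mathbb P_z(E)\le e^{\epsilon/5}\mathbb P_{\tilde z}(E)+6\delta^{50}$. Averaging over the other signs completes the proof. ∎

### C. Proof of Lemma 3.2

The *view* consists of all releases and all fresh batches. The vector $X_k$ is a function of the view up to the end of its iteration. By Section B, Lemma 2.2 applies to the view for every record of a Ladder block or a penalty set. Write $\psi(z)=\langle q_k(z),X_k\rangle$.

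**Negligible terms.** Step 1 of Algorithm 2 ensures $d\le N^2\rho$. In particular $\rho\ge N^{-2}$, so $\rho/K$ and every $\rho_j$ with $j\le J$ are at least $N^{-4}/4$.

Each of $y_i,\tilde p_i,\hat g_i$ has $L^4$ norm $O(K)$. Hence $X_k$ has $L^4$ norm $O(\alpha hmK)=O(N)$, in the true run and in a deleted run.

Suppose one random variable has $L^2$ norm $O(1)$ and another has $L^4$ norm $O(N)$. By Hölder's inequality, their product contributes $O(N^{-24})$ on any event of probability at most $3e^{-\ell}\le3N^{-100}$. We call such contributions *negligible*.

#### C.1 Mask

Let $\bar c_{ik}=c_{ik}-A_{kk}\sigma_{ik}$, which depends only on the earlier signs. The leading minor of order $k$ of $2KI-\mathbf 1\mathbf 1^\top$ is $(2K)^{k-1}(2K-k)$. Therefore $A_{kk}^2=2K(2K-k)/(2K-k+1)$. Dropping the record index and using (3),
$$\mathbb E\bar c_k=1,\qquad\mathbb E\bar c_kc_l=0\ \ (l<k),\qquad\mathbb E\bar c_kc_k=\mathbb E\bar c_k^2=\frac{2K}{2K-k+1}\le2.\tag{5}$$

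Let $\xi_k$ be the Gaussian noise plus $\frac{A_{kk}}N\sum_i\sigma_{ik}q_k(z_i)$. Set
$$b_k=\Big(\frac1N\sum_i\bar c_{ik}-1\Big)G_k,\qquad o_k=\frac1N\sum_i\bar c_{ik}\,(q_k(z_i)-G_k).$$
Then $\xi_k$ is conditionally centered, with $\mathbb E\|\xi_k\|^2\le ds^2+2K/N$. Also $\mathbb E\|b_k\|^2\le1/N$, because $\|G_k\|\le1$ and the $\bar c_{ik}$ are independent across $i$ with variance at most 1. This proves parts 1 and 2.

For part 3, fix a record $z$ and use the notation of Section B, now averaging over all the data. Put $\tilde\psi=\psi(z)-\mathbb E_{z'}\psi(z')$. In the deleted run, $(z,\sigma)$ is independent of the view, so $\mathbb E_0\tilde\psi=0$. Consequently
$$\mathbb E[\bar c_k\tilde\psi]=\mathbb E_0[e_k\tilde\psi],\qquad e_k:=\mathbb E_\sigma[\bar c_k\Lambda_k]-1.\tag{6}$$

Let $\Sigma=\sum_{l\le k}c_lZ_l$ and $V=\sum_{l\le k}c_l^2V_l\le6K\rho\le1$. By (5), the first-order contributions of all earlier answers cancel:
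$$e_k=\mathbb E[\bar c_k^2]\,Z_k+\mathbb E_\sigma[\bar c_k(\Lambda_k-1-\Sigma)].$$
For fixed $\sigma$, the variable $\Sigma$ is sub-Gaussian under $\mathbb P_0$ with variance proxy $6K\rho$. Taylor's theorem gives
$$|\Lambda_k-1-\Sigma|\le V/2+\tfrac12(\Sigma-V/2)^2e^{|\Sigma|}.$$
The second moment of the left side is thus $O(K^2\rho^2)$. By Cauchy–Schwarz in $\sigma$ and $K^3\rho\le1$,
$$\mathbb E_0e_k^2=O(\rho/K+K^2\rho^2)=O(\rho/K).$$

On $\mathcal G_k$, (4), (5) and Cauchy–Schwarz give $|e_k|\le3$. The contribution of $\mathcal G_k^c$ to (6) is negligible. By (1) and Jensen's inequality,
$$-\mathbb E_0[e_k\tilde\psi]\le3\,\mathbb E_0H(\tilde\psi)+O(\rho/K)\le12\,\mathbb E_0H(\psi(z'))+O(\rho/K).$$
Finally, $\bar\Lambda_k\ge1/2$ on $\mathcal G_k$. So $\mathbb E_0H(\psi(z'))\le2\,\mathbb EH(\psi(z'))$ up to a negligible term. Averaging over the records proves part 3.

#### C.2 Ladder

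Index all repetitions by $t=1,\dots,T$. We have $N\le T\le2N$ and, for $0\le j\le J$,
$$s_j\le\frac{s_{j+1}}2,\qquad s_{j+1}^2\rho_j=32T\eta^2,\qquad\frac\eta{s_{j+1}^2}\le\frac1{32}.\tag{7}$$
Using the values at the start of repetition $t$, define
$$\Phi_t=\sum_{j=0}^Js_{j+1}^2\,\hat{\mathbb E}_{S_j}[\phi_j+H(\phi_j)],\qquad Q_t=\sum_{j<J}\|M_j-M_{j+1}\|^2.$$
Let $\Phi_{T+1}$ be the value after the last repetition.

**Descent.** Since $H$ is 1-smooth,
$$\Phi_{t+1}\le\Phi_t-\eta\sum_j\langle M_j,D_j\rangle+\sum_j\frac{\eta^2}{2s_{j+1}^2}\,\hat{\mathbb E}_{S_j}\langle q,D_j\rangle^2.$$
Condition on the data and the past, and let $\bar D_j$ be the conditional mean of $D_j$. Summation by parts gives $\sum_j\langle M_j,\bar D_j\rangle=Q_t$. Each index has at most two neighbors, so $\sum_j\|\bar D_j\|^2\le4Q_t$. The noise in $D_j$ is isotropic, with variance at most $3s_{j+1}^2$ in each direction. It enters only through an inner product with $q$, so no factor $d$ appears. With (7),
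$$\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t-\frac\eta2\,\mathbb EQ_t+3J\eta^2.\tag{8}$$

**Lower bound.** Since $\sum_jD_j=0$, we have $\sum_js_{j+1}^2\phi_j(z)=0$ for every $z$. We may therefore subtract $\sum_js_{j+1}^2\mathbb E\phi_j(z')$ from $\mathbb E\Phi_t$. Its $j$-th term then becomes $s_{j+1}^2$ times the average, over the records of $S_j$, of
$$\mathbb E_{\mathbb P}[H(\phi_j)-(R-1)\phi_j],$$
where $\mathbb P$ and $R$ come from Lemma 2.2 with $\rho_0=\rho_j$.

When $|R-1|\le1/2$, (1) gives $(R-1)\phi_j\le\frac12H(\phi_j)+(R-1)^2$. By (7), each update of $\phi_j$ at a record has $L^4$ norm $O(1)$. So $\phi_j$ has $L^4$ norm $O(N)$, and the event $|R-1|>1/2$ is negligible. Using (7) again,
$$\mathbb E\Phi_t\ge\frac12\sum_js_{j+1}^2\,\mathbb E\hat{\mathbb E}_{S_j}H(\phi_j)-O(JT\eta^2).$$
Combine this with (8) and $\Phi_1=0$ to obtain
$$\frac1T\sum_t\mathbb EQ_t=O(J\eta),\qquad\mathbb E\hat{\mathbb E}_{S_J}H(\phi_J)=O(J\rho_J)\ \text{ at every }t.\tag{9}$$

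**Decomposition.** Let $\xi_k$, $b_k$ and $o_k$ be the averages of $Y_0-M_0$, $M_0-M_J$ and $M_J-G_k$ over the repetitions of query $k$.

The noise $\xi_k$ is conditionally centered, and $\mathbb E\|\xi_k\|^2=8dK/(N^2\rho)$. This is part 1.

Next, $\|M_0-M_J\|^2\le JQ_t$ and $\eta\le2J/N$. Together with (9), these give part 2.

For part 3, consider one repetition. The quantity $-\mathbb E\langle M_J-G_k,X_k\rangle$ is the average over the records of $S_J$ of $\mathbb E_{\mathbb P}[e_k\psi]$, where now $e_k=R-1-H'(\phi_J)$. By Lemma 2.2, (9) and $(H')^2\le2H$, the average of $\mathbb E_{\mathbb P}e_k^2$ is $O(J4^{-J}\rho)=O(\rho/K)$. When $|R-1|\le1/2$ we have $|e_k|\le3/2$ and $R\ge1/2$, so (1) gives
$$e_k\psi\le3R\,H(\psi)+e_k^2/3.$$
The complementary event is negligible, and $\mathbb E_{\mathbb P}[RH(\psi)]=\mathbb EH(\psi(z'))$. Part 3 follows. ∎

### D. Proof of Theorem 3.3

If the stage returns in step 1, then $r(n')=\Omega(1)$. The claim then follows from $L\|\bar w-u\|\le\frac\gamma2\|\bar w-u\|^2+L^2/(2\gamma)$.

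Otherwise, define
$$\mathrm{Gap}_\lambda(\nu,\bar w)=\sup_{x\in\mathbb R^d}\Big\{\mathbb E_{w\sim\nu}\langle G(w),w-\bar w-x\rangle-\frac\lambda2\|x\|^2\Big\}.$$
Let $\Gamma_\tau$ be the average, over the $K_{\tau-1}$ calls to $\mathrm{Solve}_\tau$, of $\lambda_\tau\mathbb E\,\mathrm{Gap}_{\lambda_\tau}(\text{output},\text{input})$. Since $\|G\|\le1$, we have $\Gamma_4\le1/2$.

Fix a call in tier $\tau\le3$, and index the quantities of Lemma 3.2 by its iterations $i$. Put $\Delta_i=x_i-v_i$, so that $X_i=\alpha\Delta_{i+1}$. A bar over an indexed expression denotes the average over $i=1,\dots,m$.

**Step 1: the penalty absorbs the overfitting.** By (2), $\hat x_i=x_{i+1}+2h\xi'_i/a$. Hence
$$\alpha\langle q_i(z),\hat x_i-\tilde v_{i+1}\rangle=\psi(z)+\pi(z),\qquad\pi(z):=\alpha\langle q_i(z),2h\xi'_i/a-\xi_i''\rangle.$$
The noises $\xi_i',\xi_i''$ are independent of the values of $q_i$ on $C$. Using $\alpha h=4N\rho/(mK)$ and $B\ge N/(2K)$,
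$$\mathbb E\hat{\mathbb E}_C\pi^2\le\alpha^2h^2\Big(\frac{8\cdot10^4K}{N^2\rho}+\frac{2m}{B^2\rho}\Big)=O(\rho/m).$$
Convexity of $H$ and (1) give
$$H'(\psi+\pi)\,\psi\ge H(\psi+\pi)-H(\pi)\ge\tfrac12H(\psi)-\pi^2.$$
By Lemma 2.2, $\mathbb EH(\psi(z'))\le2\,\mathbb E\hat{\mathbb E}_CH(\psi)$ up to a negligible term. Therefore
$$\mathbb E\langle p_i,X_i\rangle\ge25\,\mathbb EH(\psi(z'))-O(\rho/m).$$
Combine this with part 3 of Lemma 3.2 and $m\le K$. Multiplying by $\lambda/\alpha=K/(N\rho)$ yields
$$-\lambda\,\mathbb E\langle o_i+p_i,\Delta_{i+1}\rangle\le O\Big(\frac K{mN}\Big).\tag{10}$$

**Step 2: a telescoping inequality.** Suppose $\omega_1=0$ and $a\omega_{i+1}=\omega_i-hU_i$. Then $hU_i=\omega_i-\omega_{i+1}-\omega_{i+1}/m$. For every $x$,
$$2\langle\omega_i-\omega_{i+1},\omega_{i+1}-x\rangle=\|\omega_i-x\|^2-\|\omega_{i+1}-x\|^2-\|\omega_{i+1}-\omega_i\|^2,$$
and $2\langle\omega_{i+1},\omega_{i+1}-x\rangle\ge\|\omega_{i+1}\|^2-\|x\|^2$. Since $1/(hm)=\lambda/4$,
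$$\overline{\langle U_i,\omega_{i+1}-x\rangle}\le\frac\lambda4\|x\|^2-\frac1{2h}\overline{\|\omega_{i+1}-\omega_i\|^2}-\frac\lambda8\overline{\|\omega_{i+1}\|^2}.\tag{11}$$

**Step 3: the two sequences.** Let $\zeta_i=\hat g_i-G_i$ and $\zeta_i'=2\xi_i+2\xi_i'-\zeta_i$. Both are centered given $\mathcal F_i$, and both have second moment $O(Kr(N))$.

The sequence $v_i$ has the form in Step 2 with $U_i=G_i+\zeta_i$. Apply (11), together with
$$-\langle\zeta_i,v_{i+1}-v_i\rangle\le\frac{\|v_{i+1}-v_i\|^2}{4h}+h\|\zeta_i\|^2,\qquad\langle\overline{\zeta_i},x\rangle\le\frac\lambda4\|x\|^2+\frac{\|\overline{\zeta_i}\|^2}\lambda.$$
For every $x$ this gives
$$\overline{\langle G_i,v_{i+1}-x\rangle}\le\frac\lambda2\|x\|^2-\frac{\overline{\|v_{i+1}-v_i\|^2}}{4h}+h\overline{\|\zeta_i\|^2}+\frac{\|\overline{\zeta_i}\|^2}\lambda-\overline{\langle\zeta_i,v_i\rangle}.\tag{12}$$

The sequence $\Delta_i$ has the same form with
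$$U_i=2(y_i+\tilde p_i)-\hat g_i=G_i+\zeta_i'+2b_i+2(o_i+p_i).$$
Apply (11) with $x=0$, and treat $\zeta_i'$ as above. Also use $-2\langle b_i,\Delta_{i+1}\rangle\le\frac\lambda8\|\Delta_{i+1}\|^2+\frac8\lambda\|b_i\|^2$. This gives
$$\overline{\langle G_i,\Delta_{i+1}\rangle}\le-\frac{\overline{\|\Delta_{i+1}-\Delta_i\|^2}}{4h}+h\overline{\|\zeta'_i\|^2}+\frac8\lambda\overline{\|b_i\|^2}-\overline{\langle\zeta_i',\Delta_i\rangle}-2\,\overline{\langle o_i+p_i,\Delta_{i+1}\rangle}.\tag{13}$$

**Step 4: recursion over the tiers.** Put $\mathrm{Gap}_i=\mathrm{Gap}_{\lambda_{\tau+1}}(\nu_i,\bar w+x_i)$, and note that $\lambda_{\tau+1}=1/(4h)$. Testing this gap at $x_{i+1}-x_i$ gives
$$\mathbb E_{w\sim\nu_i}\langle G(w),w-\bar w-x\rangle\le\mathrm{Gap}_i+\frac{\|x_{i+1}-x_i\|^2}{8h}+\langle G_i,\Delta_{i+1}\rangle+\langle G_i,v_{i+1}-x\rangle.$$
Average over $i$ and insert (12) and (13). Their negative terms absorb the movement term, because
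$$\|x_{i+1}-x_i\|^2\le2\|v_{i+1}-v_i\|^2+2\|\Delta_{i+1}-\Delta_i\|^2.$$
After subtracting $\frac\lambda2\|x\|^2$, the right side no longer depends on $x$. Take the supremum over $x$ and then expectations.

The terms $\langle\zeta_i,v_i\rangle$ and $\langle\zeta_i',\Delta_i\rangle$ have mean zero. Martingale orthogonality gives $\mathbb E\|\overline{\zeta_i}\|^2=O(K/(mN))$. Multiply by $\lambda$, use (10), and average over the calls. Since $K/m=K_{\tau-1}$,
$$\Gamma_\tau\le\frac{16}{m_\tau}\Gamma_{\tau+1}+O\big(K_{\tau-1}\,r(N)+\mathcal B_\tau\big),$$
where $\mathcal B_\tau=\frac1{K_\tau}\sum_k\mathbb E\|b_k\|^2$ is the mean squared bias of tier $\tau$.

Unroll this three times and apply part 2 of Lemma 3.2:
$$\Gamma_1\le O\Big(r(N)+\frac1N\Big(1+\frac{\log^3K_2}{K_1}+\frac{\log^3K_3}{K_2}\Big)+\frac1{K_3}\Big)=O(r(N)).$$
The last equality uses $\log K_2=O(\log\log N)$, $K_1\ge(\ln N)^{1/3}$, $K_2\ge\ln^3N$ and $N/2\le K_3\le N$.

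**Step 5: return to $W$.** For $u\in W$ we have $\langle w-\Pi w,w-u\rangle\ge\|w-\Pi w\|^2$. Together with $\|\nabla F\|\le L$, this gives
$$\langle\nabla F(\Pi w),\Pi w-u\rangle\le2L\langle G(w),w-u\rangle.$$
Hence
$$\mathbb E\langle\nabla F(\hat w),\hat w-u\rangle\le2L\Big(\frac{\lambda_1}2\|\bar w-u\|^2+\frac{\Gamma_1}{\lambda_1}\Big).$$
Substituting $\lambda_1=\gamma/(2L)$ and $r(N)=O(r(n'))$ proves the theorem. ∎

### E. Proof of Theorem 3.4

In the empirical case, let $\tilde F$ be the empirical risk of an independent sample of size $n$, used only in the analysis. In both cases, for each fixed $w$,
$$\mathbb E\tilde F(w)=F(w),\qquad\mathbb E\nabla\tilde F(w)=\nabla F(w),\qquad\mathbb E\|\nabla\tilde F(w)-\nabla F(w)\|^2\le L^2/n.$$
Define $\mathcal E(w)=F(w)-\mathbb E\min_W\tilde F$. Then $\mathcal E(w)\ge F(w)-\inf_WF$, so it suffices to bound $\mathcal E$.

Condition on the input $\bar w$ of a stage, and let $u$ be a point of $U$ nearest to $\bar w$. For fixed $w\in W$, with expectations over $\tilde F$,
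$$\begin{aligned}\mathbb E\langle\nabla F(w),w-u\rangle&=\mathbb E\langle\nabla\tilde F(w),w-u\rangle-\mathbb E\langle\nabla\tilde F(w)-\nabla F(w),\bar w-u\rangle\\&\ge\theta\,\mathcal E(w)-\frac\gamma2\mathbb E\|\bar w-u\|^2-\frac{L^2}{2\gamma n}.\end{aligned}$$
The stage is independent of $\tilde F$, so Theorem 3.3 applies to each value of $u$. This gives
$$\theta\,\mathbb E\,\mathcal E(\hat w)\le\gamma\,\mathbb E\|\bar w-u\|^2+O(L^2r(n')/\gamma).\tag{14}$$
Part (b) follows from $\|w_0-u\|\le D$ and $\gamma=L\sqrt{r(n)}/D$.

For part (a), quadratic growth gives $\mathbb E\|\bar w-u\|^2\le2\mathcal E(\bar w)/\mu$. Stage $s$ has $\gamma=\theta\mu/16$ and $r(n')\le4^{s+1}r(n)$. So (14) becomes
$$\mathbb E\,\mathcal E(\hat w)\le\frac18\mathcal E(\bar w)+O\Big(\frac{4^sL^2r(n)}{\theta^2\mu}\Big).$$

At any $w\in W$, the gap $t=\tilde F(w)-\min_W\tilde F$ satisfies $\theta t\le L\operatorname{dist}(w,U)\le L\sqrt{2t/\mu}$. The initial point therefore has $\mathcal E\le2L^2/(\theta^2\mu)$. Unrolling the stages, the output of Algorithm 1 satisfies
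$$\mathbb E\,\mathcal E(\hat w)\le O\Big(\frac{L^2}{\theta^2\mu}\Big)\Big(8^{-\lfloor\log_2n\rfloor}+r(n)\sum_{s\ge1}8^{1-s}4^s\Big)=O\Big(\frac{L^2r(n)}{\theta^2\mu}\Big).\qquad∎$$
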